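# Proxy Experiment Design without the Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a causal effect cannot be identified from observational data and the treatment cannot be randomized, one can experiment on other variables. Existing methods for designing such proxy experiments require the causal graph, and one omitted confounder can invalidate their conclusions. We show that the experiment can replace the graph when the variables are discrete and their temporal order is known. If the experiment reaches every treatment, then any identification formula whose value does not depend on its auxiliary arguments equals the causal effect. This holds for every distribution of the latent variables and almost every choice of mechanisms. The resulting test succeeds when the experiment hits a family of vertex sets that we call wide hedges, and we prove that no valid procedure can weaken this condition. For one treatment and a single-district query that observational data do not identify, the experiments that work without the graph are exactly those that work with it, so the two minimum costs coincide. Finally, for one treatment and $n$ variables, we give an adaptive algorithm that never sees the graph, runs at most $2n$ experiments, and spends at most $2n^2$ times the cost of the cheapest such experiment.

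## 1 Introduction

Randomizing a treatment is the most direct way to learn its effect, but it is often too expensive or unethical. Observational data are cheaper, but hidden confounders can leave the effect undetermined. A third option is to experiment on other variables (Bareinboim and Pearl, 2012; Lee et al., 2020). Akbari et al. (2022) asked for the cheapest such *proxy experiment* and proved that this problem, minimum-cost intervention for causal effect identification (MCID), is NP-complete. Elahi et al. (2024) made it solvable in practice through MAX-SAT and integer programming.

Both works start from a known causal graph. That graph must state which pairs of variables share no hidden cause, although doubt on this point is the usual reason for experimenting. A randomized trial needs no such input. We ask whether a proxy experiment does.

**Example 1 (A proxy experiment that checks itself).** A drug $X$ may affect recovery $Y$. Baseline severity $W$ influences referral $A$. Both the referral and the patient's co-payment $Z$ influence whether the drug is taken. Suppose the graph is

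$$W\to A\to X\to Y,\qquad Z\to X,\qquad X\leftrightarrow W\leftrightarrow Y,\qquad X\leftrightarrow Z\leftrightarrow Y .$$

The effect of $X$ on $Y$ is not identifiable from observational data. Randomizing the co-payment identifies it:

$$\mathbb P_x(y)=\frac{\sum_w \mathbb P_z(w)\,\mathbb P_z(x,y\mid w,a)}{\sum_w \mathbb P_z(w)\,\mathbb P_z(x\mid w,a)}. \tag{1}$$

The formula fails if an edge $X\leftrightarrow Y$ was overlooked, and adding this edge changes no conditional independence in the experiment. However, the right side of (1) has two arguments, $z$ and $a$, that the left side lacks. Suppose the data show that $Z$ moves $X$ and that the right side depends on neither argument. We will prove that (1) is then correct whatever the true graph is, outside a null set of parameters.

Tests of this kind are known for particular formulas. Entner et al. (2013), Shah et al. (2022) and Huber and Kueck (2022) use an auxiliary variable to validate covariate adjustment. Peters et al. (2016) use invariance across environments to find direct causes. Jaber et al. (2019) characterize identification from the conditional independences of observational data, but conditional independences do not suffice in Example 1.

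The closest work is that of Bhattacharya and Nabi (2022). They validate front-door adjustment through a generalized equality constraint (Robins, 1986; Verma and Pearl, 1990). They assume a form of faithfulness under which such a constraint implies that the reweighted distribution is an identified interventional distribution. We treat arbitrarily nested formulas and prove the required causal interpretation for almost all parameters. Verifying a formula against a given graph (Freni et al., 2026) is a different problem.

Our contributions are the following.

- We prove that an invariant identification formula is correct, provided the experiment reaches every treatment (Theorem 1). The latent variables may have any joint distribution, so the data need not be faithful to any graph.
- Among such experiments, we characterize those that determine the effect without the graph (Theorem 2). The converse applies to every measurable procedure.
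- For one treatment and a single-district query that needs an experiment, we show that every identifying experiment certifies itself (Theorem 3). For one treatment, we also show how to search for a design without the graph (Theorem 4 and Corollary 1).

## 2 Problem formulation

Let $V$ be a set of $n$ variables with a known total order $\prec$. Each variable has a finite range with at least two values, and $v$ denotes a joint assignment. All directed edges point forward in $\prec$.

We use the graphical terms of Elahi et al. (2024). An acyclic directed mixed graph (ADMG) $\mathcal G$ has directed and bidirected edges. A nonempty set is a *district* if the bidirected edges inside it connect it. We write $\mathrm{Pa}(A)$ for the parents of $A$ outside $A$, and $\mathrm{Anc}_W(A)$ for the ancestors of $A$ in $\mathcal G[W]$, including $A$.

**Definition 1 (Structure).** A *structure* $\sigma$ consists of a directed graph on $V$ and a joint distribution of finite-valued latent variables $(U_a)_{a\in V}$. A *model* on $\sigma$ is a collection $\theta$ of strictly positive conditional distributions $\theta_a(v_a\mid v_{\mathrm{Pa}(a)},u_a)$, called *mechanisms*. For $A\subseteq V$, put

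$$Q[A](v)=\mathbb E\prod_{a\in A}\theta_a(v_a\mid v_{\mathrm{Pa}(a)},U_a).$$

An experiment on $I\subseteq V$ reveals $\mathbb P_I=Q[V\setminus I]$ for all values $v_I$.

The models on $\sigma$ form a product $\Theta_\sigma$ of open simplices. "Almost every" refers to Lebesgue measure on this product, with the latent distribution held fixed. A structure is *compatible* with $\mathcal G$ if it has the directed edges of $\mathcal G$, the bidirected edges carry independent latent variables, and $U_a$ lists those on the edges at $a$.

The query is $\mathbb P_X(Y)$, for disjoint nonempty sets $X$ and $Y$. Throughout, $S=\mathrm{Anc}_{V\setminus X}(Y)$, so that $\mathrm{Pa}(S)\subseteq X$. A *hedge* for a district $D$ is a district $W\supsetneq D$ with $W=\mathrm{Anc}_W(D)$. Each variable has a cost $C(a)\in[0,\infty]$. Costs add within and across experiments.

**Proposition 1 (Lee et al., 2020; Kivva et al., 2022; Akbari et al., 2022).** *Given $\mathcal G$, the query is identifiable from $\mathbb P_I$ if and only if $I\cap S=\emptyset$ and $I$ hits every hedge of every maximal district of $\mathcal G[S]$. If $S$ is a district, no identifying family of experiments is cheaper than the best single one. In that case MCID is the problem*

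$$\min_{I\subseteq V\setminus S} C(I)\quad\text{s.t.}\quad I\text{ hits every hedge for }S. \tag{2}$$

We now remove $\mathcal G$ from the input. An experiment that has no influence on a treatment need not reveal anything about its confounding, which motivates the next definition.

**Definition 2 (Anchoring).** The experiment $I$ *anchors* $X$ if every $t\in X\setminus I$ is reached from $I\setminus X$ by a directed path whose interior avoids $I\cup X$.

**Lemma 1.** *Let $z\in J\subseteq V$ and $B\subseteq V\setminus J$. If $\mathbb P_J(B)$ depends on $v_z$, there is a directed path from $z$ to $B$ with no other vertex in $J$. On every structure, the converse holds for almost every model.*

For a single treatment $t$, anchoring can therefore be checked from the data: either $t\in I$, or $\mathbb P_I(t)$ depends on $v_I$. For several treatments it is an assumption, which can be secured by design (Remark 2).

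**Definition 3 (Self-certifying experiment).** A *procedure* is a Borel map that takes $\mathbb P_I$ to an answer or to FAIL. It is *valid* if, on every structure in which $I$ anchors $X$, it returns either $\mathbb P_X(Y)$ or FAIL for almost every model. The experiment $I$ is *self-certifying* in $\mathcal G$ if it anchors $X$ in $\mathcal G$ and some valid procedure returns an answer for almost every model on every compatible structure.

**Remark 1.** Validity ranges over all anchored structures, including those incompatible with $\mathcal G$. A valid procedure thus cannot take the absence of a confounder on trust. The exceptional null set plays the role of a faithfulness assumption, as in Meek (1995).

## 3 Certifying a proxy experiment

### 3.1 Identification formulas as tests

A *kernel* on $R\subseteq V$ is a function $q=\prod_{a\in R}q_a$ of $v$. Each *factor* $q_a$ is positive, depends only on the coordinates up to $a$, and sums to one over $v_a$. The factors are the successive conditional distributions of $q$, so $q$ determines them. For instance, $Q[R]$ is a kernel on $R$. The kernel on $\emptyset$ is $1$.

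Identification algorithms use two operations on kernels (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Richardson et al., 2023):

- *Sum.* For $w\in R$, replace $q$ by the kernel $\sum_{v_w}q$ on $R\setminus\{w\}$.
- *Split.* For a partition of $R$ into nonempty sets $R_1,R_2$, replace $q$ by the two kernels $q|_{R_i}=\prod_{a\in R_i}q_a$.

These algorithms consult the graph to decide when an operation is justified. We allow the operations to be applied arbitrarily.

**Definition 4 (Derivation).** A *derivation* is a rooted tree of sums and splits that starts from the kernel $\mathbb P_I$ on $V\setminus I$. Let $T$ be the union of the sets at its leaves. Its *output* $\Phi$ is the product of the leaf kernels, which is a kernel on $T$. We require $T\cap X=\emptyset$. The derivation is *invariant* at a model if $\Phi$ depends only on $v_{T\cup X}$.

To obtain (1), split off $A$ and sum it out, then sum out $W$, then split off $X$ and sum it out. Invariance says that the result depends on neither $z$ nor $a$.

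> **Algorithm 1.** CERTIFY$(\mathbb P_I,X,Y)$
>
> 1. For each derivation with $Y\subseteq T$, compute its output $\Phi$.
> 2. If some derivation is invariant, return $\sum_{v_{T\setminus Y}}\Phi$ for the first such derivation.
> 3. Otherwise return FAIL.

There are $n^{O(n)}$ derivations. This is quasi-polynomial in the size of the table $\mathbb P_I$, which has at least $2^n$ entries.

**Theorem 1.** *Let $\sigma$ be a structure in which $I$ anchors $X$. If a derivation is invariant at every model on $\sigma$, then $\Phi=\mathbb P_X(T)$ at every model on $\sigma$. Consequently, Algorithm 1 is valid.*

All proofs are given in Appendix A. The argument for Theorem 1 deforms the true model without reconstructing its graph. Two values of an intervened variable use disjoint parameters of each child's mechanism. A formula that agrees at both values therefore cannot depend on that mechanism. This property passes along directed paths to the treatments, whose mechanisms can then be replaced by constants. The remaining work is to show that the splits in the derivation introduce no bias.

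### 3.2 A complete graphical criterion

**Definition 5 (Wide hedge).** A district $H$ is a *wide hedge* for $S$ if $H\not\subseteq S$ and every vertex of $H\setminus S$ has a child in $H$.

The directed paths of a hedge all lead to one district of $S$. Those of a wide hedge may end in several.

**Lemma 2.**

1. *Every wide hedge $H$ meets $S$. Every vertex of $H\setminus S$ has a directed path inside $H$, possibly of length zero, to $X$.*
2. *Every hedge for a maximal district of $\mathcal G[S]$ is a wide hedge.*
3. *If $S$ is a district and $H$ is a wide hedge, then $H\cup S$ is a hedge for $S$.*

**Theorem 2.** *Suppose $I$ anchors $X$ in $\mathcal G$. Then $I$ is self-certifying if and only if*

$$I\cap S=\emptyset\quad\text{and}\quad I\text{ hits every wide hedge for }S. \tag{3}$$

*More precisely:*

1. *If (3) holds, Algorithm 1 returns an answer at every model on every compatible structure. This part does not require anchoring.*
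2. *If (3) fails, there is a compatible structure on which every valid procedure returns FAIL for almost every model. If $I$ misses a wide hedge $H$, this remains true for procedures that receive $\mathbb P_J$ for all $J$ disjoint from $H$, including the observational distribution.*

The proof of the first part also gives a polynomial-time test of (3) for a given graph.

**Example 2.** Consider the graph

$$Z\to X,\qquad W\to X\to M\to Y,\qquad B\to Y,\qquad X\leftrightarrow B\leftrightarrow W\leftrightarrow M .$$

Here $S=\{B,M,Y\}$ has three maximal districts. None has a hedge, so the effect is identifiable given the graph. The experiment $\{Z\}$ anchors $X$ but misses the wide hedge $\{W,X,B,M\}$, so it is not self-certifying. It cannot exclude a confounder of $B$ and $M$. The experiment $\{W\}$ is self-certifying.

**Remark 2.** Add to $\mathcal G$ a randomized encouragement, that is, a new first variable with no bidirected edges whose children are the treatments. The experiment on this variable anchors $X$, however weak the encouragement is. It is self-certifying exactly when $\mathcal G$ has no wide hedge. In particular, every single-district query that is observationally identifiable with the graph becomes identifiable without it.

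## 4 Minimum-cost intervention design with an unknown graph

In this section there is one treatment, $X=\{t\}$. Let $C^\circ$ be the least cost of a self-certifying experiment in $\mathcal G$.

**Theorem 3.** *Suppose $S$ is a district and $\mathbb P_X(Y)$ is not identifiable in $\mathcal G$ from observational data. Then an experiment is feasible for (2) if and only if it is self-certifying. In particular, $C^\circ$ equals the optimal value of MCID.*

In this setting, a design computed from a conjectured graph by the solvers of Elahi et al. (2024) needs no modification. One runs it, checks that it moves the treatment, and applies Algorithm 1. For almost every model, a correct conjecture yields the effect. An incorrect conjecture that respects $\prec$ yields either the effect or FAIL.

Without even a conjectured graph, the design must be found by experimenting. Intervening on all cheap variables does not work, because some of them may belong to $S$. Algorithm 2 finds these variables by temporarily regarding them as treatments.

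> **Algorithm 2.** Design without the graph
>
> 1. List the finite-cost variables outside $Y$ in order of increasing cost. Set $I\gets\emptyset$.
> 2. Run the experiment $I$. Search for $J\subseteq I\setminus\{t\}$ such that
>    - (a) $t\in I$, or $\mathbb P_I(t)$ depends on $v_{I\setminus J}$; and
>    - (b) CERTIFY$(\mathbb P_I,\{t\}\cup J,Y)$ returns an answer $g$.
> 3. If there is no such $J$, move the next variable from the list to $I$ and go to step 2. Return FAIL if the list is exhausted.
> 4. If $g$ depends on $v_z$ for some $z\in J$, remove $z$ from $I$ permanently and go to step 2.
> 5. Return $g$.

**Theorem 4.** *On every structure and for almost every model, Algorithm 2 returns either $\mathbb P_X(Y)$ or FAIL. If the structure is compatible with $\mathcal G$ and $C^\circ<\infty$, then for almost every model it returns $\mathbb P_X(Y)$ after at most $2n$ experiments, at total cost at most $2n^2C^\circ$.*

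When costs are paid per experimental unit, the overhead of the search vanishes in large studies.

**Corollary 1.** *Suppose each unit enrolled in experiment $I$ costs $C(I)$. There is a two-stage sampling scheme, indexed by $N$ and making no use of $\mathcal G$, with the following property. If $C^\circ<\infty$, then on every compatible structure and for almost every model, it estimates $\mathbb P_X(Y)$ with error $O_P(N^{-1/2})$. With probability tending to one, its total cost is at most $(C^\circ+o(1))N$.*

This guarantee is pointwise in the model, as is usual for inference based on faithfulness (Robins et al., 2003).

## 5 Conclusion

Proxy experiments can supply the evidence for their own validity, and wide hedges determine when they do. For one treatment and a single-district query that needs an experiment, this evidence comes at no additional intervention cost.

Our proofs use a known temporal order and finite ranges, and we do not know whether the order can be dispensed with. We also leave open whether the factor $2n^2$ can be improved, and which families of experiments certify themselves when some of them intervene inside $S$.

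# Appendix

## A Missing proofs

We use two elementary facts throughout. A nonzero polynomial on $\Theta_\sigma$ vanishes only on a null set. If $w\in A$ has no child in $A$, then $\sum_{v_w}Q[A]=Q[A\setminus\{w\}]$.

For each variable $a$, fix a function $b_a=b_a(v_a)$ onto $\{\pm1\}$ and a positive distribution $\mu_a$ under which $b_a$ has mean zero.

### A.1 Results of Section 2

**Proof of Lemma 1.** The distribution $\mathbb P_J(B)$ is a marginal of $Q[\mathrm{Anc}_{V\setminus J}(B)]$. It can therefore depend on $v_z$ only if $z$ is a parent of that set, which gives the path.

Conversely, take such a path, of length $m$. Give each vertex $a$ with predecessor $p$ on the path the mechanism $\mu_a(1+b_ab_p/2)$. Under $\mathbb P_J$, the sign of the last vertex has mean $2^{-m}b_z$. Thus a polynomial that expresses dependence on $v_z$ is nonzero. ∎

### A.2 Results of Section 3.1

We first record the factors that occur in a derivation. At the root, with $R=V\setminus I$, they are

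$$q_a=\frac{Q[\{b\in R:b\preceq a\}]}{Q[\{b\in R:b\prec a\}]}. \tag{4}$$

A split changes no factor. Summing $w$ out of a kernel on $R$ keeps the factors before $w$ and replaces each factor after $w$ by

$$q'_a=\frac{\sum_{v_w}\lambda_a q_a}{\sum_{v_w}\lambda_a},\qquad \lambda_a=\prod_{b\in R,\ w\preceq b\prec a}q_b . \tag{5}$$

Indeed, the product of the new factors telescopes to $\sum_{v_w}q$. Factors are ratios of partial sums of their kernel. Hence, if a kernel on $R$ does not depend on some coordinate outside $R$, none of its factors does.

At a node carrying a kernel on $R$, call a variable *random* if it lies in $R$. Call it *summed* if it was summed out on the path from the root, and *fixed* otherwise. The kernel does not depend on summed coordinates. Each variable outside $I\cup T$ is summed out at exactly one place in the tree.

A *row* of $\theta_a$ is its distribution at one value of $(v_{\mathrm{Pa}(a)},u_a)$. Rows vary independently in $\Theta_\sigma$. A function of $\theta$ *ignores* $r$ if it does not depend on the mechanism $\theta_r$. A derivation is *always invariant* if it is invariant at every model on the structure.

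**Lemma 3.** *Let $q$ be the kernel at a node where $r$ is not summed, and fix $v$.*

1. *For each child $h$ of $r$, the value $q(v)$ involves $\theta_h$ only through the rows in which $r$ has value $v_r$.*
2. *The value $q(v)$ involves $\theta_r$ only through the array $\theta_r(v_r\mid\cdot)$. It is homogeneous in this array, of degree one if $r$ is random and of degree zero if $r$ is fixed.*

*Proof.* We prove both statements for each factor $q_a(v)$, with degree one when $a=r$ and degree zero otherwise. At the root they follow from (4), because $Q[A](v)$ is linear in $\theta_r(v_r\mid\cdot)$ when $r\in A$ and does not involve $\theta_r$ otherwise. Splits preserve them. For a sum over $w\ne r$, formula (5) uses only assignments with the same value $v_r$. All its weights $\lambda_a$ have the same degree, so $q'_a$ has the degree of $q_a$. ∎

To *freeze* $r$ at a value $c$, delete $r$, $U_r$ and $\theta_r$, and keep only the rows with $r=c$ in the mechanisms of its children. Every model on the smaller structure arises in this way. Also delete $r$ from $I$, from $X$ and from the derivation. A sum over $r$ is omitted. A split is kept even if one side becomes empty, and we allow such splits in this subsection. Write $\tilde q$ for the kernel that corresponds to $q$ after freezing.

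**Lemma 4.** *If $v_r=c$, then $q(v)\to\tilde q(v)$ as $\theta_r(c\mid\cdot)\to1$ with the other mechanisms held fixed. In particular, freezing a variable outside $T$ keeps a derivation always invariant.*

*Proof.* If $r\in I$, then $q(v)=\tilde q(v)$. Otherwise we show, by induction down the tree and for all $v$ with $v_r=c$, that $q_a(v)\to\tilde q_a(v)>0$ for random $a\ne r$, and that $q_r(v)\to1$ if $r$ is random.

At the root this follows from (4). Splits preserve it, and so do sums over $w\neq r$, by continuity of (5).

Consider a sum over $r$. For each value other than $c$, the weight $\lambda_a$ is at most $1-q_r(v)$, which tends to zero. The weight at $c$ has a positive limit. All factors are at most one, so $q'_a(v)\to\tilde q_a(v)$.

The last statement follows by taking limits in the equations that express invariance. ∎

**Lemma 5.** *Let $q$ be the kernel at a node. Let $f(\theta)$ be either a value $q(v)$ or a difference $q(v)-q(v')$. Let $r$ be a variable that is not random and such that $q$ does not depend on $v_r$ at any model.*

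1. *If $r$ is fixed, then $q$ ignores $r$.*
2. *If $f$ ignores $r$, then $f$ ignores every child of $r$.*

*Independently of $r$, the following also holds.*

3. *Let $a$ be random, with $v_a=v'_a$ if $f$ is a difference. If $f$ ignores $a$, then $f\equiv0$.*

*Proof.* For the first statement, fix $v$ and choose a value $c\neq v_r$. Replace $\theta_r$ by $\varepsilon\theta_r+(1-\varepsilon)\mathbf 1_{c}$, where $\mathbf 1_c$ is the point mass at $c$. This scales $\theta_r(v_r\mid\cdot)$ by $\varepsilon$, so it leaves $q(v)$ unchanged by Lemma 3. By hypothesis, we may now change the coordinate $v_r$ to $c$. Letting $\varepsilon\to0$ and applying Lemma 4 shows that the original $q(v)$ equals a frozen value, which does not involve $\theta_r$.

For the second, let $h$ be a child of $r$ and let $c$ be any value of $r$. We may take $v_r=v'_r=c$ without changing $f$. Since $f$ ignores $r$, Lemma 4 shows that $f$ equals its version frozen at $c$. So $f$ involves $\theta_h$ only through the rows with $r=c$. Two different values of $c$ give disjoint sets of rows, and therefore $f$ ignores $h$.

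For the third, halve $\theta_a(v_a\mid\cdot)$ and move the remaining mass to another value. This halves $f$ by Lemma 3 and leaves it unchanged by hypothesis. ∎

Put $O=V\setminus(T\cup X)$.

**Lemma 6.** *Consider an always invariant derivation and a leaf at which $r\in O$ is fixed. If a directed path from $r$ to $a$ has its interior in $O$, then the leaf kernel ignores $a$. In particular, $a$ is not random at this leaf.*

*Proof.* The leaf kernel is a product of factors of $\Phi$, so it does not depend on $v_O$. It ignores $r$ by Lemma 5(1), and it ignores each later vertex of the path by Lemma 5(2). Since it is positive, Lemma 5(3) shows that $a$ is not random. ∎

The next lemma is the case without treatments. It says that an always invariant derivation merely marginalizes.

**Lemma 7.** *If $I=X=\emptyset$ and the derivation is always invariant, then $\Phi=\mathbb P(T)$.*

*Proof.* Call a variable in $O$ *relevant* if it has a directed path to $T$.

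*Step 1.* Assume there is a leaf $\ell$ at which every irrelevant variable is summed. We use induction on the number of splits. With no splits, the claim is immediate.

Otherwise take a split with no split below it. It divides a kernel $q$ on $R$ into $q^1$ on $R_1$ and $q^2$ on $R_2$. The two branches end in leaves $\ell_1,\ell_2$ with kernels

$$\Phi_i=\sum_{v_{R_i\setminus T}}q^i .$$

Number them so that $\ell_2\ne\ell$. Each variable of $R_2\setminus T$ is summed at the leaf $\ell_2$ and at no other leaf, so it is relevant. We claim that $q^2$ does not depend on $v_{R_1\setminus T}$ at any model.

Write $R_2\setminus T=\{w_1\prec\dots\prec w_k\}$. The order of the sums on this branch is immaterial, so assume it is $w_k,\dots,w_1$. Let $p_j$ be the kernel in which $w_{j+1},\dots,w_k$ have been summed out. Then $p_k=q^2$, and $p_0=\Phi_2$ does not depend on $v_O$.

Suppose $p_{j-1}$ does not depend on $v_{R_1\setminus T}$ at any model. Let $v,v'$ differ only on $R_1\setminus T$. For each value $c$ of $w_j$, let $f_c=p_j(v)-p_j(v')$, with the coordinate $w_j$ set to $c$ in both terms. Then

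$$\sum_c f_c\equiv0 . \tag{6}$$

Choose a path $w_j\to h_1\to\dots\to h_m$ with $h_m\in T$ and interior in $O$. By Lemma 3(1), $f_c$ involves $\theta_{h_1}$ only through the rows with $w_j=c$. By (6), it also equals $-\sum_{c'\ne c}f_{c'}$, which involves none of these rows. Hence $f_c$ ignores $h_1$.

Now consider the leaf at which $h_m$ is random. By Lemma 6, none of $w_j,h_1,\dots,h_{m-1}$ is fixed there, so all of them are summed there. For $w_j$, this forces the leaf to be $\ell_2$. Thus $h_m$ is random in $p_j$.

The vertices $h_1,\dots,h_{m-1}$ come after $w_j$ in $\prec$, so they are not among $w_1,\dots,w_j$. They are therefore already summed in $p_j$. Applying Lemma 5(2) along the path shows that $f_c$ ignores $h_m$, and Lemma 5(3) gives $f_c\equiv0$. Induction on $j$ proves the claim.

By the claim, and because $\Phi_1$ does not depend on $v_O$,

$$\sum_{v_{R\setminus T}}q=\sum_{v_{R_2\setminus T}}q^2\sum_{v_{R_1\setminus T}}q^1=\Phi_1\Phi_2 .$$

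We may thus replace the split and its two branches by a chain of sums without changing $\Phi$. If $\ell=\ell_1$, the new leaf takes over the role of $\ell$. The induction hypothesis gives $\Phi=\mathbb P(T)$.

*Step 2.* In general, fix a leaf $\ell$, with kernel $q$ on $T_\ell$. Freeze, one at a time, the irrelevant variables that are fixed at $\ell$. By Lemma 4, the derivation stays always invariant. By Lemmas 5(1) and 4, the kernel $q$ is unchanged.

A frozen variable is not an ancestor of $T$, so $\mathbb P(T)$ and the relevance of the other variables are unchanged as well. Step 1 applies to the resulting derivation and gives $q=\mathbb P(T)|_{T_\ell}$. Multiplying these identities over all leaves proves the lemma. ∎

**Proof of Theorem 1.** Every vertex of $I\setminus X$ lies in $O$ and is fixed at every leaf. Applying Lemma 6 to the first vertex of $T$ on a path gives:

$$\text{every directed path from }I\setminus X\text{ to }T\text{ meets }X. \tag{7}$$

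Let $t\in X\setminus I$. The interior of its anchoring path avoids $X$, and by (7) it avoids $T$. By Lemma 6, every leaf kernel ignores $t$. The mechanisms of $I$ do not occur in $\mathbb P_I$. Hence $\Phi$ ignores every variable in $I\cup X$.

Fix $v$, and freeze the variables of $I\cup X$ one at a time at their values in $v$. By Lemma 4, the value $\Phi(v)$ is unchanged and the derivation stays always invariant. Lemma 7, applied to the frozen structure, gives $\Phi=\mathbb P_{I\cup X}(T)$ at $v$. By (7), this equals $\mathbb P_X(T)$.

For validity, note that each difference $\Phi(v)-\Phi(v')$ is a rational function of $\theta$ with a positive denominator. A derivation that is not always invariant is therefore invariant only on a null set. Algorithm 1 examines finitely many derivations. Outside a null set, every derivation that it accepts is always invariant, and hence correct. ∎

### A.3 Results of Section 3.2

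**Proof of Lemma 2.** Start at a vertex of $H\setminus S$ and move to a child in $H$ until $S$ is reached. This happens by acyclicity, and the preceding vertex lies in $\mathrm{Pa}(S)\subseteq X$. This proves the first statement.

A hedge for a maximal district of $\mathcal G[S]$ is not contained in $S$, by maximality. Each of its vertices outside $S$ has a child in it. This proves the second.

For the third, $H$ and $S$ are intersecting districts, so their union is a district. It strictly contains $S$, and each of its vertices has a directed path to $S$ inside it. ∎

**Proof of Theorem 2(1).** We follow the decomposition of Tian and Pearl (2002) and build a derivation in which each node with set $R$ carries $Q[R]$. Start from $R=V\setminus I$, which contains $S$, and apply the first rule that fits.

- If $R\subseteq S$, stop.
- If $R$ is not a district, split it into a maximal district $R_1$ and the rest $R_2$. Their latent variables are independent, so $Q[R]=Q[R_1]Q[R_2]$. Uniqueness of factors gives $Q[R]|_{R_i}=Q[R_i]$.
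- Otherwise $R$ is a district that is not contained in $S$. It avoids $I$, so it is not a wide hedge. Some $w\in R\setminus S$ therefore has no child in $R$. Sum it out.

The leaves partition $S$, and no bidirected edge joins two different leaves. Hence $\Phi=Q[S]$, which depends only on $v_{S\cup X}$.

If $I$ misses a wide hedge, these rules never divide it or remove one of its vertices, so they get stuck. Running them thus tests (3) in polynomial time. ∎

For the converse we need a lemma on null sets. The *rank* of a polynomial map means the maximum rank of its differential. It is attained on an open set of full measure.

**Lemma 8.** *Let $F$ on $\Theta_\sigma$ and $F'$ on $\Theta_{\sigma'}$ be polynomial maps of rank $d$ with $F(\Theta_\sigma)\subseteq F'(\Theta_{\sigma'})$. Let $e$ be a real polynomial on $\Theta_{\sigma'}$ such that $(F',e)$ has rank $d+1$. Suppose $E$ is a Borel set, $g$ is a Borel function, and $e=g\circ F'$ almost everywhere on $F'^{-1}(E)$. Then $F^{-1}(E)$ is null.*

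*Proof.* Near almost every point of $\Theta_{\sigma'}$, the constant rank theorem gives coordinates in which $F'$ depends only on the first $d$ coordinates and $e$ is the next one. The set where $e=g\circ F'$ meets each line in that direction at most once. By Fubini's theorem it is null, and so is $F'^{-1}(E)$.

Where its differential has rank $d$, the map $F'$ is locally a submersion onto a $d$-dimensional manifold. The part of $E$ in the image of these points therefore has $d$-dimensional Hausdorff measure zero. By Sard's theorem, a smooth map sends the points where its differential has rank below $d$ to a set of $d$-dimensional measure zero (Federer, 1969, Theorem 3.4.3).

Thus $E\cap F(\Theta_\sigma)$ has $d$-dimensional measure zero. Near almost every point, $F$ is also a submersion onto a $d$-dimensional manifold. So $F^{-1}(E)$ is null. ∎

**Proof of Theorem 2(2).** We construct a compatible structure $\sigma$ and a structure $\sigma'$ with the same directed edges, so that $I$ anchors $X$ in both. Let $F$ and $F'$ send a model to its data, and let $e$ be a linear functional of $\mathbb P_X(Y)$. It suffices to verify the conditions on $F$, $F'$ and $e$ in Lemma 8. We then take $E$ to be the set on which a valid procedure answers, and $g$ to be the same functional of its answer.

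**Case 1: some $z\in I$ lies in $S$.** Take any compatible $\sigma=\sigma'$. Choose a directed path inside $S$ from $z$ to some $y\in Y$, and let $e$ be the mean of $b_y$ under a fixed intervention on $X$. Moving every row of $\theta_z$ in the direction $\mu_zb_z$ never changes $\mathbb P_I$. The derivative of $e$ in this direction is a nonzero polynomial, by the path mechanisms used for Lemma 1. So the rank of $(F',e)$ exceeds that of $F'$ by one.

**Case 2: $I$ misses a wide hedge $H$.** Let the data be $(\mathbb P_J)_{J\cap H=\emptyset}$, and put $K=H\cap S$, which is nonempty. The dimension count below adapts the parametrization of Evans and Richardson (2019) and the perturbations of Evans (2018). The use of parities goes back to Shpitser and Pearl (2006).

*Reachable sets.* Call a set *reachable* if it is obtained from a superset of $H$ by repeatedly passing to a maximal district or deleting a vertex that has no child in the current set. We have:

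$$\text{every reachable set that contains }K\text{ contains }H. \tag{8}$$

Indeed, suppose the current set contains $H$. A maximal district that contains $K$ then contains $H$, and no vertex of $H\setminus K$ is childless.

For a reachable district $A$, let $L_A$ be the space of functions of $v_{A\cup\mathrm{Pa}(A)}$ that sum to zero over each vertex of $A$ with no child in $A$. Put $d=\sum_A\dim L_A$, summing over the reachable districts.

*The two structures.* A *block* on a nonempty set $A$ is a random sign vector $(\omega_a)_{a\in A}$, uniform subject to $\prod_a\omega_a=1$, where $\omega_a$ is a function of $U_a$. Any proper subset of its entries consists of independent uniform signs. If $A$ is a district, compatible latent variables can produce a block. Put independent uniform signs on the edges of a bidirected spanning tree, and let $\omega_a$ be the product of the signs at $a$.

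Let $\sigma$ have $\dim L_A$ independent blocks on each reachable district $A$, and one more block on $H$, all produced in this way. Let $\sigma'$ have, in addition, an independent block on $K$. Mechanisms may disregard this block, so $F(\Theta_\sigma)\subseteq F'(\Theta_{\sigma'})$.

*The ranks are at most $d$.* Let $A$ be reachable. By (8), either $K\not\subseteq A$, or $K$ lies within one maximal district of $A$. In both structures, the latent variables of distinct maximal districts of $A$ are therefore independent, and $Q[A]$ is the product of the corresponding kernels. It follows that every reachable $Q[A]$ is obtained from the data by sums and splits. In particular, it is a smooth function of the data.

Let $\Psi$ list the orthogonal projections of $Q[A]$ onto $L_A$, over all reachable districts $A$. A tangent direction that annihilates the data annihilates $\Psi$.

Conversely, take a direction that annihilates $\Psi$. Suppose $A$ is a minimal reachable set whose derivative $\dot Q[A]$ is nonzero. By the product rule, $A$ is a district. If $w\in A$ has no child in $A$, then $\sum_{v_w}\dot Q[A]=\dot Q[A\setminus\{w\}]=0$. Hence $\dot Q[A]$ lies in $L_A$ and equals its projection, which is zero. This is a contradiction.

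So in both structures the data and $\Psi$ have differentials of equal rank at every point. This rank is at most $d$.

*A basis of products.* Call $\delta_a$ *admissible* if it depends only on $v_a$ and $v_{\mathrm{Pa}(a)}$ and sums to zero over $v_a$. We claim that $L_A$ has a basis of products $\prod_{a\in A}\delta_a$ of admissible functions.

The space is spanned by products $\prod_{u\in A\cup\mathrm{Pa}(A)}f_u(v_u)$ in which $f_u$ sums to zero for each $u\in A$ with no child in $A$. For such $u$, put $s_u=f_u$. For every other $u\in A$, let $s_u(v_u)$ be nowhere zero with sum zero. For $u\in\mathrm{Pa}(A)$, put $s_u=1$. Assign each $u$ that has a child in $A$ to one such child. Then

$$\delta_a=s_a\prod_{u\text{ assigned to }a}\frac{f_u}{s_u}$$

is admissible, and $\prod_a\delta_a=\prod_uf_u$. This proves the claim. Attach one basis product to each of the $\dim L_A$ blocks on $A$.

*The two remaining blocks.* For each $u\in H\setminus S$, choose a child $\mathrm{ch}(u)\in H$. For each $u\in S\setminus Y$, choose a child $\mathrm{ch}(u)\in S$. Define

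$$\xi_a=b_a\prod_{u:\,\mathrm{ch}(u)=a}b_u\quad(a\in H),\qquad \eta_a=b_a\prod_{u\in S:\,\mathrm{ch}(u)=a}b_u\quad(a\in S).$$

Cancelling squares gives

$$\prod_{a\in H}\xi_a=\prod_{a\in K}\eta_a,\qquad \prod_{a\in S}\eta_a=\prod_{y\in Y}b_y . \tag{9}$$

Attach the admissible functions $\mu_a\xi_a$ to the extra block on $H$, and the functions $\mu_a\eta_a$ to the block on $K$.

*The ranks are $d$ and $d+1$.* Let $\theta^0_a=\mu_a(1+\eta_a/2)$ for $a\in S\setminus K$, and $\theta^0_a=\mu_a$ otherwise. Consider the mechanisms

$$\theta_a=\theta^0_a+\sum_{\text{blocks }\beta\text{ containing }a}c_{\beta,a}\,\omega_{\beta,a}\,\delta_{\beta,a},$$

where $\delta_{\beta,a}$ are the functions attached to $\beta$. For a block $\beta$ on $A$, all coefficients but one equal $\varepsilon$, and the remaining one is $\tau_\beta\varepsilon^{1-|A|}$. These mechanisms are positive for a small fixed $\varepsilon>0$ and all $\tau$ near zero.

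Expand $Q[B]$ for any $B\subseteq V$. A term has nonzero expectation only if it uses each block at all of its vertices or at none. Each block that it uses contributes a factor $\tau_\beta$. Hence, at $\tau=0$ and for a block $\beta$ on $A$,

$$\frac{\partial Q[B]}{\partial\tau_\beta}=\mathbf 1[A\subseteq B]\prod_{a\in A}\delta_{\beta,a}\prod_{a\in B\setminus A}\theta^0_a . \tag{10}$$

The blocks on a reachable district $A$ thus move $Q[A]$ through a basis of $L_A$, and they affect $Q[B]$ only when $B\supseteq A$. Order the reachable districts by size. The differential of $\Psi$ in these directions is then block triangular with invertible diagonal blocks. So $F$ and $F'$ both attain rank $d$ at $\tau=0$.

In $\sigma'$, let $\tau_H$ and $\tau_K$ be the parameters of the two remaining blocks. We have $\theta^0_a=\mu_a$ on $H$. By (9) and (10), the direction $\partial_{\tau_K}-\partial_{\tau_H}$ therefore annihilates $Q[B]$ for every $B\supseteq H$. It thus annihilates the data.

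Let $e$ be the mean of $\prod_{y\in Y}b_y$ under a fixed intervention on $X$. By Lemma 2, $H$ meets $X$, so (10) gives $\partial e/\partial\tau_H=0$. Each $\eta_a$ is $b_a$ times a product of earlier signs. Under $\mu=\prod_a\mu_a$, the $\eta_a$ are therefore independent uniform signs, and

$$\frac{\partial e}{\partial\tau_K}=\mathbb E_\mu\Big[\prod_{a\in S}\eta_a\prod_{a\in K}\eta_a\prod_{a\in S\setminus K}\Big(1+\frac{\eta_a}2\Big)\Big]=2^{-|S\setminus K|}\ne0 .$$

Hence $(F',e)$ has rank $d+1$, and Lemma 8 applies.

Together with Theorem 1, the two parts of Theorem 2 give the stated equivalence. ∎

### A.4 Results of Section 4

**Proof of Theorem 3.** By Lemma 2, feasibility for (2) is equivalent to (3). A self-certifying experiment is therefore feasible, by Theorem 2.

Conversely, let $I$ be feasible. By Proposition 1, there is a hedge for $S$, and $I$ meets it outside $S$. By Lemma 2, some vertex of $I$ has a directed path to $t$. If $t\in I$, anchoring is vacuous. Otherwise the segment from the last vertex of $I$ on this path is an anchoring path. Theorem 2 now shows that $I$ is self-certifying. The equality of costs follows from Proposition 1. ∎

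**Proof of Theorem 4.** Discard the finitely many null sets arising from Lemma 1 and Theorem 1, over all choices of the vertex sets involved.

*Correctness.* By Lemma 1, condition (a) implies that $I$ anchors $\{t\}\cup J$. Theorem 1 then gives $g=\mathbb P_{\{t\}\cup J}(Y)$.

If $g$ depends on $v_z$ for some $z\in J$, then $z$ has a directed path to $Y$ that avoids $t$. Thus step 4 removes only variables of $S$.

Suppose $g$ depends on no such coordinate. If $J$ met $S$, the last vertex of $J$ on a path inside $S$ from $J$ to $Y$ would contradict Lemma 1. So $J\cap S=\emptyset$, and $g=\mathbb P_X(Y)$.

*Cost.* Let $I^*$ be a self-certifying experiment of cost $C^\circ$. It is disjoint from $S$, so all its variables are on the list and none is ever removed. We show that whenever $I\supseteq I^*$, the set $J=I\cap S$ satisfies (a) and (b).

For (a), suppose $t\notin I$. Take an anchoring path from $I^*$ to $t$, and let $z$ be its last vertex in $I$. If $z$ were in $S$, the first vertex of the path would be in $S$ too, which is impossible. Hence $z\in I\setminus J$, and $\mathbb P_I(t)$ depends on $v_z$ by Lemma 1.

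For (b), put $X'=\{t\}\cup J$ and $S'=\mathrm{Anc}_{V\setminus X'}(Y)$. Then $S'\subseteq S\setminus I$. Suppose a wide hedge $H$ for $S'$ avoids $I$. By Lemma 2 it meets $X'$, so it contains $t$ and is not contained in $S$. Every vertex of $H\setminus S\subseteq H\setminus S'$ has a child in $H$. Thus $H$ is a wide hedge for $S$ that avoids $I^*$, contrary to Theorem 2. Condition (b) now follows from Theorem 2(1), applied to $X'$.

Consequently the algorithm does not fail, and it adds no variable after the last member of $I^*$ on the list. Every variable that it uses costs at most $C^\circ$, so every experiment costs at most $nC^\circ$. Each of the at most $n-1$ listed variables is added at most once and removed at most once. There are therefore at most $2n$ experiments. ∎

**Proof of Corollary 1.** In the first stage, enroll $m=\lceil\sqrt N\rceil$ units at every value of every finite-cost experiment. This costs $O(m)=o(N)$, with a constant that depends on the ranges and costs.

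Apply the anchoring check and Algorithm 1 to the empirical distributions, treating a difference as zero when its absolute value is at most $m^{-1/3}$. There are finitely many such differences. Each is a rational function that is smooth near the true positive distribution, so it is estimated with error $O_P(m^{-1/2})$. With probability tending to one, every decision therefore agrees with the one made from the true distributions.

On this event, and for almost every model, the cheapest accepted experiment costs at most $C^\circ$, by Lemma 1 and Theorem 2. Its accepted derivation is correct by Lemma 1 and Theorem 1.

In the second stage, spread $N$ fresh units evenly over the values of that experiment and evaluate the derivation on their empirical distribution. This costs at most $NC^\circ$. By smoothness, the error is $O_P(N^{-1/2})$. ∎
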